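# An Infinite-Dimensional Locally Convex Space in Which Debreu's Closedness Theorem Needs No Compactness Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an infinite-dimensional separated locally convex space in which the basic finite-dimensional criteria of recession analysis hold unchanged. A nonempty set is relatively compact iff its asymptotic cone is trivial, and a finite sum of closed sets is closed whenever their asymptotic cones are positively semi-independent. Neither convexity nor asymptotic compactness is assumed. The reason is that, in this space, any countably many sets that are not asymptotically compact share an infinite-dimensional subspace of asymptotic directions. The space is $\ell_1(\mathfrak c)$ with a suitable weak topology. It is quasicomplete and necessarily nonmetrizable, and its construction uses only the usual axioms of set theory. Applications to efficiency and to separation are given.

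**Key Words.** Locally convex spaces, asymptotic cones, asymptotically compact sets, closedness of sums, proper efficiency, support points, filters.

## 1. Introduction

Recession analysis in $\mathbb R^n$ rests on two facts. A set without nonzero asymptotic directions is bounded, and the sum of two closed sets without opposite nonzero asymptotic directions is closed (Debreu, Ref. 1). The infinite-dimensional versions of these facts carry an additional hypothesis. Dieudonné (Ref. 2) required one of two convex sets to be locally compact, and Dedieu (Refs. 3 and 4) introduced asymptotic compactness for nonconvex sets. Luc (Ref. 5) used cones with compact bases. Zălinescu (Ref. 6) compared these conditions and used them to extend a finite-dimensional theorem on proper efficiency. For later conditions of this kind, see Refs. 7–9. In particular, Adly, Ernst, and Théra (Ref. 8) determined the line-free closed convex subsets of a reflexive Banach space for which the closedness criterion holds against every closed convex set.

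Some additional hypothesis is needed in every infinite-dimensional normed space; see, e.g., Theorem 3.10 of Ref. 10. The results of Ref. 6, however, are stated for general topologies, with weak topologies in mind. Is infinite dimension itself the obstruction? In other words, do the two facts above characterize the finite-dimensional locally convex spaces?

We show that they do not. There is an infinite-dimensional locally convex space in which both hold (Theorem 3.2). In this space, the condition $X_\infty\cap(-Y_\infty)=\{0\}$ forces one of the two sets to be asymptotically compact (Theorem 3.1). We know of no earlier locally convex example, even for convex sets.

No infinite-dimensional closed subspace of such a space can have its points separated by countably many continuous functionals (Proposition 3.1). In this respect, the closest earlier examples are the weak* duals of the barrelled spaces without separable quotients of Kąkol, Saxon, and Todd (Ref. 11).

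Our plan is to prescribe limits along filters for many sequences, and then to find enough functionals respecting these limits. This plan comes from the theory of countably compact groups; see Ref. 12. The difficulty here is that the sequences are unbounded and may grow arbitrarily slowly, while the functionals must lie in $c_0$ in order to keep the balls compact. We overcome it by three arguments, which together cover all possible values of two cardinal invariants.

## 2. Preliminary Notions and Notations

All linear spaces are real and all topologies are separated. The asymptotic cone of a nonempty subset $A$ of a locally convex space is
$$A_\infty=\bigcap_{t>0}\operatorname{cl}([0,t]\cdot A).$$
It is a closed cone, formed by the limits of the nets $(t_ia_i)$ with $a_i\in A$ and $0<t_i\to0$. The set $A$ is asymptotically compact (a.c.) if $([0,1]\cdot A)\cap V$ is relatively compact for some neighborhood $V$ of the origin. Cones $K_1,\dots,K_m$ are positively semi-independent if $u_j\in K_j$ and $\sum u_j=0$ imply that every $u_j$ is zero.

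Let $\mathbb N=\{1,2,\dots\}$, let $\mathfrak c=2^{\aleph_0}$, and let $\Gamma$ be the set of ordinals less than $\mathfrak c$. We write $\ell_1=\ell_1(\Gamma)$ and $c_0=c_0(\Gamma)$, with their usual norms and pairing. Absolute values and signs are taken coordinatewise, and $1_K$ is the indicator of $K$. A *block sequence* is a sequence $(x_n)\subset\ell_1$ with nonempty, finite, pairwise disjoint supports and with $\|x_n\|\to\infty$.

Countable sets may be finite. There are $\mathfrak c$ countable subsets of $\Gamma$, and each is bounded in $\Gamma$. We can therefore fix a list $(B_\beta)_{\beta\in\Gamma}$ of all of them, with repetitions allowed, such that every element of $B_\beta$ is less than $\beta$.

A filter is *free* if it is proper and contains the cofinite sets. For $h,d:\mathbb N\to\mathbb N$, we say that $d$ *dominates* $h$ if $h(m)\le d(m)$ for all large $m$. The cardinal $\mathfrak d$ is the least size of a family such that every $h$ is dominated by one of its members. We fix such a family $(d_\xi)_{\xi<\mathfrak d}$, with $d_\xi(m)\ge m$. Any countably many functions are dominated by a single $d_\xi$. The cardinal $\mathfrak u$ is the least size of a base of a free ultrafilter on $\mathbb N$. Both $\mathfrak d$ and $\mathfrak u$ are uncountable and at most $\mathfrak c$ (Ref. 13).

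The next two lemmas use standard arguments; Lemma 2.2(iii) is due to Ketonen (Ref. 14).

**Lemma 2.1.** Given fewer than $\mathfrak d$ functions $h:\mathbb N\to\mathbb N$, there are integers $1=a_1<a_2<\cdots$ such that, for each given $h$, one has $h(a_i)<a_{i+1}$ for infinitely many $i$.

**Proof.** We may suppose that each $h$ is nondecreasing and $h(k)>k$. Choose $(a_i)$ dominated by none of the functions $i\mapsto h^i(i)$, where $h^i$ is the $i$th iterate. If $a_{i+1}\le h(a_i)$ for all $i\ge i_0$, then $a_i\le h^{i-i_0}(a_{i_0})\le h^i(i)$ for large $i$, a contradiction. □

**Lemma 2.2.** Let $\mathcal U$ be a free ultrafilter on $\mathbb N$ with a base $\mathcal R$ of size less than $\mathfrak d$.

(i) Given fewer than $\mathfrak d$ nonnegative null sequences $(u_n)$, there are numbers $0<\lambda_n\to\infty$ such that $\lim_{\mathcal U}\lambda_nu_n=0$ for each of them.

(ii) Let fewer than $\mathfrak d$ sequences $(D_k)$ of finite subsets of $\mathbb N$ be given. Suppose that, in each sequence, every integer belongs to only finitely many terms. Then there is an infinite $L\subset\mathbb N$ such that $\{k:D_k\cap L=\emptyset\}\in\mathcal U$ for each sequence.

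(iii) If $U_1,U_2,\ldots\in\mathcal U$, there is $U\in\mathcal U$ such that every $U\setminus U_j$ is finite.

**Proof.** A set belongs to $\mathcal U$ iff it meets every $R\in\mathcal R$. In each part, we define a function $h$ for every given sequence and every $R\in\mathcal R$, and take $(a_i)$ from Lemma 2.1.

(i) Let $h(a)$ be some $n\in R$ with $n\ge a$ and $u_n\le a^{-2}$. Put $\lambda_n=a_i$ for $a_i\le n<a_{i+1}$. If $n=h(a_i)<a_{i+1}$, then $\lambda_nu_n\le1/a_i$. Thus $\inf_{n\in R}\lambda_nu_n=0$ for every $R$.

(ii) Let $h(a)=\max(D_k\cup\{a\})$, where $k\in R$ is such that $D_k\cap[1,a]=\emptyset$. If $h(a_i)<a_{i+1}$, the corresponding $D_k$ misses $L=\{a_1,a_2,\dots\}$.

(iii) We may suppose that $(U_j)$ decreases. Choose $h(a)\in R\cap U_a$ with $h(a)\ge a$. Then $U=\bigcup_i\{n\in U_{a_i}:a_i\le n<a_{i+1}\}$ meets every $R$, and every $U\setminus U_j$ is finite. □

We also need a classical independent family (cf. Ref. 15). Let $\Omega_k$ be the finite set of all maps of $\{0,1\}^k$ into itself. Put $\Omega[U]=\bigcup_{k\in U}\Omega_k$ and $\Omega=\Omega[\mathbb N]$. For $s,\theta\in\{0,1\}^{\mathbb N}$, let
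$$M(s,\theta)=\bigcup_k\{v\in\Omega_k:v(s|k)=\theta|k\},$$
where $s|k$ consists of the first $k$ terms of $s$. A *cell with rows* $s_1,\dots,s_l$ is a set $M(s_1,\theta_1)\cap\dots\cap M(s_l,\theta_l)$ with distinct $s_1,\dots,s_l$. The set $\Omega$ is the cell with no rows. Two properties are immediate:

(M1) Every cell meets $\Omega_k$ for all large $k$.

(M2) If $\theta|k\ne\theta'|k$, then $M(s,\theta)\cap M(s,\theta')\cap\Omega_k=\emptyset$.

## 3. Results

We begin by excluding the familiar spaces.

**Proposition 3.1.** Let a locally convex space have an infinite-dimensional closed subspace $L$ whose points are separated by countably many continuous linear functionals. Then it contains unbounded closed sets $X,Y$ such that $X_\infty=Y_\infty=\{0\}$ and $X+Y$ is not closed.

**Proof.** We may take the separating functionals $f_1,f_2,\dots$ linearly independent on $L$. Choose $a_n\in L$ with $f_n(a_n)=1$ and $f_k(a_n)=0$ for $k<n$. Put
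$$b_n=\sum_{j\le n}n^ja_j,\qquad X=\{b_n:n\in\mathbb N\},\qquad Y=\{a_1/(n+1)-b_n:n\in\mathbb N\}.$$
For $n\ge k$, $f_k(b_n)$ is a monic polynomial of degree $k$ in $n$. So $|f_k|-\epsilon|f_{k+1}|$ is bounded above on $X\cup Y$ for every $\epsilon>0$. Hence every $f_k$ vanishes on $X_\infty\cup Y_\infty\subset L$, and both cones are trivial.

Since $f_1(b_n)=n$, both sets are closed and unbounded, and $f_1$ takes no integer value on $X+Y$. Thus $0\notin X+Y$, although $a_1/(n+1)\in X+Y$ for all $n$. □

Taking $L$ separable, we see that this applies to every infinite-dimensional metrizable locally convex space, with its own or its weak topology. Our main results are the following two theorems.

**Theorem 3.1.** There is a norm-dense linear subspace $F$ of $c_0$ such that the space $E=(\ell_1,\sigma(\ell_1,F))$ has the following property. If none of the sets $A_1,A_2,\ldots\subset E$ is a.c., then $\bigcap_j(A_j)_\infty$ contains an infinite-dimensional closed linear subspace.

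**Theorem 3.2.** The space $E$ constructed for Theorem 3.1 has the following properties.

(i) For nonempty $A\subset E$, one has $A_\infty=\{0\}$ iff $A$ is bounded iff $A$ is relatively compact. In particular, $E$ is quasicomplete.

(ii) Let $X_1,\dots,X_m\subset E$ be nonempty closed sets with positively semi-independent asymptotic cones. Then $\sum X_j$ is closed and $(\sum X_j)_\infty\subset\sum(X_j)_\infty$.

(iii) Let $X_1,X_2,\ldots\subset E$ be closed sets with the finite intersection property, and let $\bigcap_j(X_j)_\infty=\{0\}$. Then $\bigcap_jX_j$ is nonempty and compact.

Both theorems depend on the next proposition, which is proved after them.

**Proposition 3.2.** Let $(x_n^\sigma)_n$, $\sigma\in\Gamma$, be block sequences, not necessarily distinct. There are free filters $\mathcal G_\sigma$ on $\mathbb N$ and numbers $t_n^\sigma>0$, with $\lim_{\mathcal G_\sigma}t_n^\sigma=0$, such that the vectors $z_n^\sigma=t_n^\sigma x_n^\sigma$ have the following property. For every countable $B\subset\Gamma$, there are $g_\sigma\in c_0$, $\sigma\in B$, with $\operatorname{supp}g_\sigma\subset\bigcup_n\operatorname{supp}x_n^\sigma$ and
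$$\lim_{\mathcal G_\sigma}\langle z_n^\sigma,g_\sigma\rangle=1\quad\text{for all }\sigma\in B,\tag{1}$$
$$\lim_{\mathcal G_\rho}\sum_{\sigma\in B\setminus\{\rho\}}\langle|z_n^\rho|,|g_\sigma|\rangle=0\quad\text{for all }\rho\in\Gamma.\tag{2}$$

Replacing finitely many coordinates of each $g_\sigma$ by zero preserves (1) and (2). Hence $\sum_{\sigma\in B}\|g_\sigma\|$ can be made as small as we wish.

**Proof of Theorem 3.1.**

*Step 1: Definition of $F$.* There are $\mathfrak c$ sequences $\mathbf x$ whose terms are block sequences. Assign to them pairwise disjoint, countably infinite sets $\Delta(\mathbf x)\subset\Gamma$. Consider the triples $(\mathbf x,j,q)$, where $j\in\mathbb N$ and $q\in\ell_1$ has rational coordinates, finite support contained in $\Delta(\mathbf x)$, and norm at most 1. Index these triples bijectively by $\Gamma$.

If $\sigma$ is the index of $(\mathbf x,j,q)$, let $(x_n^\sigma)_n$ be the $j$th term of $\mathbf x$, and let $y_\sigma=q$. Each point of $\Gamma$ lies in $\operatorname{supp}y_\sigma$ for only countably many $\sigma$. Apply Proposition 3.2 and define the linear space
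$$F=\{f\in c_0:\ \lim_{\mathcal G_\sigma}\langle z_n^\sigma,f\rangle=\langle y_\sigma,f\rangle\text{ for all }\sigma\in\Gamma\}.$$

*Step 2: $F$ is dense.* Let $f_0\in c_0$ have finite support, and let $0<\epsilon<1$. By enlarging $\operatorname{supp}f_0$ countably many times, we obtain a countable set $D\supset\operatorname{supp}f_0$ which contains the supports of all $x_n^\sigma$ with $\sigma$ in the countable set
$$B=\{\sigma:\operatorname{supp}y_\sigma\cap D\ne\emptyset\}.$$
Take $(g_\sigma)_{\sigma\in B}$ as in Proposition 3.2, with $\sum\|g_\sigma\|\le\epsilon$. The operator $Sf=\sum_{\sigma\in B}\langle y_\sigma,f\rangle g_\sigma$ on $c_0(D)$ has norm at most $\epsilon$. So there is $f\in c_0(D)$ with
$$f=f_0+\sum_{\sigma\in B}\langle y_\sigma,f\rangle g_\sigma,\qquad\|f-f_0\|\le\frac{\epsilon}{1-\epsilon}\|f_0\|.$$

Fix $\rho\in\Gamma$. We have $\langle z_n^\rho,f_0\rangle=0$ for large $n$, and $|\langle y_\sigma,f\rangle|\le\|f\|$ for all $\sigma$. By (1) and (2), $\lim_{\mathcal G_\rho}\langle z_n^\rho,f\rangle$ equals $\langle y_\rho,f\rangle$ if $\rho\in B$, and equals 0 otherwise. In the latter case $\langle y_\rho,f\rangle=0$ too. Therefore $f\in F$, and $F$ is dense.

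It follows that $E$ is separated. Its topology is weaker than $\sigma(\ell_1,c_0)$, so the closed norm balls are compact in $E$. In particular, the norm is lower semicontinuous on $E$.

*Step 3: A sufficient condition for asymptotic compactness.* Consider the following condition on $A\subset E$, which is akin to finite well-positionedness (Ref. 9):

(N) There are $c>0$ and a nonempty finite $K\subset\Gamma$ such that $\|a\|\le c(1+\|a1_K\|)$ for all $a\in A$.

Assume (N). For $\gamma\in K$, choose $f_\gamma\in F$ with $\|f_\gamma-1_{\{\gamma\}}\|\le(2c|K|)^{-1}$. Then $p(x)=2c\sum_{\gamma\in K}|\langle x,f_\gamma\rangle|$ is a continuous seminorm on $E$, and $\|a\|\le c+p(a)/2+\|a\|/2$ on $A$. Thus
$$\|ta\|\le2ct+p(ta)\quad\text{for }a\in A,\ t\ge0.\tag{3}$$
So $([0,1]\cdot A)\cap\{p\le1\}$ is norm bounded, and $A$ is a.c.

*Step 4: Sets violating* (N). Let $A$ violate (N). Choose inductively $a_n\in A$ and finite sets $\emptyset\ne K_0\subset K_1\subset\cdots$ with
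$$\|a_n\|>(n+1)(1+\|a_n1_{K_{n-1}}\|),\qquad\|a_n1_{\Gamma\setminus K_n}\|\le1.$$
Put $s_n=(1+\|a_n1_{K_{n-1}}\|)^{-1}\le1$ and $x_n=s_na_n1_{K_n\setminus K_{n-1}}$. Then $\|s_na_n-x_n\|\le1$ and $\|x_n\|>n$, so $(x_n)$ is a block sequence.

Whenever $(x_n^\sigma)=(x_n)$, we have $\|t_n^\sigma s_na_n-z_n^\sigma\|\le t_n^\sigma$. By the definition of $F$, it follows that $t_n^\sigma s_na_n\to y_\sigma$ in $E$ along $\mathcal G_\sigma$. Since $t_n^\sigma s_n\to0$ along this filter, $y_\sigma\in A_\infty$.

Now let $A_1,A_2,\dots$ violate (N); by Step 3, this is so if none of them is a.c. Let $\mathbf x$ list the block sequences just associated with them. Every $(A_j)_\infty$ contains all the vectors $q$ attached to $\mathbf x$ in Step 1. Being a closed cone, it contains the closure in $E$ of $\ell_1(\Delta(\mathbf x))$. □

**Proof of Theorem 3.2.** By Step 4, if countably many nonempty sets have no common nonzero asymptotic direction, then one of them satisfies (N). For a set $A$ satisfying (N), inequality (3) and the compactness of the balls give the following fact:

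(∗) If $(a_i)$ is a net in $A$ and $p(a_i)\to\infty$, then a subnet of $(a_i/p(a_i))$ converges to some $u\in A_\infty$ with $p(u)=1$.

(i) Relatively compact sets are bounded, and bounded sets have trivial asymptotic cones. If $A_\infty=\{0\}$, then $A$ satisfies (N), and $p$ is bounded on $A$ by (∗). By (3), $A$ is norm bounded, hence relatively compact.

(ii) By induction, it suffices to treat two sets $X,Y$ with $X_\infty\cap(-Y_\infty)=\{0\}$. One of $X$ and $-Y$ satisfies (N); by symmetry, let it be $X$. We now follow the usual argument (Refs. 4 and 6). Let $t_i(x_i+y_i)\to z$, where $x_i\in X$, $y_i\in Y$, and either $t_i\equiv1$ or $t_i\to0$ with $0<t_i\le1$.

Suppose that $p(t_ix_i)\to\infty$. By (∗), $x_i/p(x_i)\to u\in X_\infty\setminus\{0\}$ along a subnet. Since $(x_i+y_i)/p(x_i)\to0$, we get $-u\in Y_\infty$, which is excluded.

Hence $p(t_ix_i)$ is bounded along a subnet. By (3), $t_ix_i\to x$ and $t_iy_i\to z-x$ along a further subnet. This gives $z\in X+Y$ in the first case and $z\in X_\infty+Y_\infty$ in the second.

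(iii) We may suppose that $X_1$ satisfies (N). By (3), $\|u\|\le p(u)$ on $(X_1)_\infty$. Put $Y_n=X_1\cap\dots\cap X_n$. The compact sets $(Y_n)_\infty\cap\{p=1\}$ decrease and have empty intersection, so one of them is empty. For this $n$, we have $(Y_n)_\infty=\{0\}$, and $Y_n$ is compact by (i). The conclusion follows. □

It remains to prove Proposition 3.2. In one case, a direct recursion is possible.

**Lemma 3.1.** Proposition 3.2 holds if $\mathfrak u<\mathfrak d=\mathfrak c$.

**Proof.** Take $\mathcal U$ and $\mathcal R$ as in Lemma 2.2. By recursion on $\beta\in\Gamma$, we choose a subsequence $(x^\beta_{n_\beta(k)})_k$ and positive multiples $\zeta_k^\beta$ of its terms, with multipliers tending to 0 and $\|\zeta_k^\beta\|\to\infty$. We put
$$v_\beta=\sum_k\|\zeta_k^\beta\|^{-1}\operatorname{sign}\zeta_k^\beta\in c_0,$$
so that $\langle\zeta_k^\beta,v_\beta\rangle=1$. For $\sigma\in B_\beta$, we also choose $g_{\beta,\sigma}$, obtained from $v_\sigma$ by replacing finitely many coordinates by zero, with $w_\beta=\sum_{\sigma\in B_\beta}|g_{\beta,\sigma}|\in c_0$. The requirements, for all indices treated so far, are
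$$\lim_{\mathcal U}\langle|\zeta_k^\rho|,|v_\sigma|\rangle=0\quad\text{if }\sigma\ne\rho,\tag{4}$$
$$\lim_{\mathcal U}\sum_{\sigma\in B_\alpha\setminus\{\rho\}}\langle|\zeta_k^\rho|,|g_{\alpha,\sigma}|\rangle=0.\tag{5}$$
Suppose that the indices below $\beta$ have been treated. There are fewer than $\mathfrak d$ of them.

First, write $B_\beta=\{\sigma_1,\sigma_2,\dots\}$. For $\rho<\beta$, $R\in\mathcal R$, and $i\in\mathbb N$, use (4) to choose $k\in R$ with
$$\sum_{j\le i,\ \sigma_j\ne\rho}\langle|\zeta_k^\rho|,|v_{\sigma_j}|\rangle\le1/i,$$
and take an integer $h_{\rho,R}(i)\ge i\|\zeta_k^\rho\|$. Let $e:\mathbb N\to\mathbb N$ be increasing and dominated by no $h_{\rho,R}$. Choose $g_{\beta,\sigma_j}$ of norm at most $2^{-j}/e(j)$. If $e(i)>h_{\rho,R}(i)$, the sum in (5), for $\alpha=\beta$ and the chosen $k\in R$, is at most $2/i$. Its infimum over each $R$ is therefore zero. Thus (5) holds for $\alpha=\beta$ and $\rho<\beta$.

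Next, apply Lemma 2.2(ii) to the sequences
$$D_k^\rho=\{n:\operatorname{supp}x_n^\beta\cap\operatorname{supp}\zeta_k^\rho\ne\emptyset\},\qquad\rho<\beta,$$
and let $n_\beta$ enumerate the resulting set $L$. This ensures (4) for $\sigma=\beta$ and $\rho<\beta$, whatever the multipliers are.

Finally, let $u_k=x^\beta_{n_\beta(k)}/\|x^\beta_{n_\beta(k)}\|$. Then $\langle|u_k|,w\rangle\to0$ for every $w\in c_0$. Apply Lemma 2.2(i) to these sequences, for $w=|v_\sigma|$ with $\sigma<\beta$ and for $w=w_\alpha$ with $\alpha\le\beta$. Decreasing the resulting numbers $\lambda_k\to\infty$, we may suppose that $\lambda_k\le\|x^\beta_{n_\beta(k)}\|^{1/2}$. Then $\zeta_k^\beta=\lambda_ku_k$ satisfies (4) and (5) for $\rho=\beta$. This completes the recursion.

Let $\mathcal G_\sigma$ be the image of $\mathcal U$ under $n_\sigma$. Put $z^\sigma_{n_\sigma(k)}=\zeta_k^\sigma$, and take $t_n^\sigma=1$ for the remaining $n$. For $B=B_\beta$, the functions $g_{\beta,\sigma}$ satisfy (1) and (2). □

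In the other cases, a recursion of length $\mathfrak c$ may meet too many earlier conditions, or no suitable ultrafilter exists. We reduce these cases to the following statement, in which brackets denote intervals of integers.

(Q) For every family of functions $r_\sigma:\mathbb N\to\mathbb N$, $\sigma\in\Gamma$, with $r_\sigma(m)\ge m$, there are free filters $\mathcal F_\sigma$ on $\mathbb N$ with this property: for every countable $B\subset\Gamma$, there are sets $A_\sigma\in\mathcal F_\sigma$, $\sigma\in B$, such that
$$\mathbb N\setminus\bigcup_{\sigma\in B\setminus\{\rho\}}\ \bigcup_{m\in A_\sigma}[m,r_\sigma(m)]\in\mathcal F_\rho\quad\text{for all }\rho\in\Gamma.\tag{6}$$

The reduction adapts the counting argument by which unbounded sequences acquire weak cluster points (cf. Ref. 16).

**Lemma 3.2.** Statement (Q) implies Proposition 3.2.

**Proof.** For each $\sigma$, choose pairwise disjoint sets $P_\sigma(m)\subset\mathbb N$, $m\in\mathbb N$, such that $|P_\sigma(m)|=m^4$ and $\|x_n^\sigma\|\ge m(m!)^2$ for $n\in P_\sigma(m)$. For these $n$, put $t_n^\sigma=(m!)^2/\|x_n^\sigma\|\le1/m$. For all other $n$, put $t_n^\sigma=1$. Let
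$$g_{\sigma,m}=(m!)^{-2}\sum_{n\in P_\sigma(m)}\operatorname{sign}x_n^\sigma,\qquad r_\sigma(m)=|\operatorname{supp}g_{\sigma,m}|\ge m.$$
Take the filters $\mathcal F_\sigma$ from (Q), and define
$$\mathcal G_\sigma=\{Z\subset\mathbb N:\ \lim_{\mathcal F_\sigma}m^{-4}|P_\sigma(m)\setminus Z|=0\}.$$
This is a free filter containing $\bigcup_{m\in A}P_\sigma(m)$ for every $A\in\mathcal F_\sigma$. In particular, $t_n^\sigma\to0$ along it.

Let $B=\{\sigma_1,\sigma_2,\dots\}$, and take the sets $A_\sigma$ from (Q). We may suppose that $\min A_{\sigma_j}\ge j$, so that each integer $l$ belongs to at most $l$ of these sets. Put $g_\sigma=\sum_{l\in A_\sigma}g_{\sigma,l}$. Then (1) holds.

Fix $\rho$, and let $m$ belong to the set in (6). Every pair $(\sigma,l)$ with $\sigma\in B\setminus\{\rho\}$ and $l\in A_\sigma$ satisfies either $r_\sigma(l)<m$ or $l>m$. There are at most $m^2$ pairs of the first kind, and the supports of the corresponding $g_{\sigma,l}$ contain at most $m^3$ points altogether. So these supports meet $\operatorname{supp}x_n^\rho$ for at most $m^3$ indices $n$. For every other $n\in P_\rho(m)$, the sum in (2) is at most
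$$(m!)^2\sum_{l>m}\frac{l}{(l!)^2}\le\sum_{l>m}\frac{m!}{l!}\le\frac1m.$$
The exceptional indices form a fraction at most $1/m$ of $P_\rho(m)$, and (2) follows. □

**Lemma 3.3.** Statement (Q) holds if $\mathfrak d\le\mathfrak u$.

**Proof.** We first construct maps $\pi_\xi:\mathbb N\to\Omega$, $\xi<\mathfrak d$. Writing
$$H(\xi,v)=\{m:\pi_\xi\equiv v\text{ on }[m,d_\xi(m)]\},$$
we require that $H(\xi_1,v_1)\cap\dots\cap H(\xi_l,v_l)$ be infinite whenever $\xi_1,\dots,\xi_l$ are distinct.

At step $\xi$, there are fewer than $\mathfrak d$ such intersections $R$ with indices below $\xi$, including $R=\mathbb N$. Put
$$h_R(a)=d_\xi(\min\{m\in R:m\ge a\}),$$
and apply Lemma 2.1 to the finite maxima of these functions. The sets $G_R=\{i:h_R(a_i)<a_{i+1}\}$ and the cofinite sets generate a free filter with a base of size less than $\mathfrak u$.

Call a set positive if it meets every member of this filter. Each positive set splits into two positive sets; otherwise, adjoining it to the filter would give a free ultrafilter with a base of size less than $\mathfrak u$. Hence $\mathbb N$ has a partition into positive sets $I_v$, $v\in\Omega$. Define $\pi_\xi(m)=v$ when $a_i\le m<a_{i+1}$ and $i\in I_v$. For each of the infinitely many $i\in I_v\cap G_R$, the least $m\in R$ with $m\ge a_i$ belongs to $H(\xi,v)$. So $R\cap H(\xi,v)$ is infinite, as required.

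Now let $(r_\sigma)$ be given. Assign distinct rows $s_B$ to the countable sets $B\subset\Gamma$, and fix distinct $\theta_0,\theta_1,\ldots\in\{0,1\}^{\mathbb N}$. For each $B$, the sets
$$M_{B,j}=M(s_B,\theta_j)\setminus\bigcup_{i<j}M(s_B,\theta_i),\qquad j\ge0,$$
are pairwise disjoint. By (M2), $M_{B,j}$ differs from $M(s_B,\theta_j)$ by a finite set. Choose $\xi(B)$ such that $d_{\xi(B)}$ dominates all $r_\sigma$, $\sigma\in B$. Number the elements of $B$ by distinct positive integers $j(B,\sigma)$, and put $j(B,\rho)=0$ for $\rho\notin B$. Let
$$C(B,\rho)=\bigcup\{H(\xi(B),v):v\in M_{B,j(B,\rho)}\}.$$

For fixed $\rho$, any finitely many of these sets have infinite intersection. Indeed, group the sets $B$ according to $\xi(B)$, use (M1) to choose one $v$ common to all the sets $M_{B,j(B,\rho)}$ in each group, and apply the property of the sets $H(\xi,v)$. So the sets $C(B,\rho)$ and the cofinite sets generate a free filter $\mathcal F_\rho$.

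Given $B$ and $\sigma\in B$, put $A_\sigma=\{m\in C(B,\sigma):r_\sigma(m)\le d_{\xi(B)}(m)\}\in\mathcal F_\sigma$. On the intervals $[m,r_\sigma(m)]$, $m\in A_\sigma$, the map $\pi_{\xi(B)}$ takes values in $M_{B,j(B,\sigma)}$. These intervals therefore miss $C(B,\rho)$ for every $\rho\ne\sigma$. This proves (6). □

The last case combines Kunen's method of preserving an independent family during a recursion (Ref. 17) with a counting argument for almost disjoint sets (cf. Ref. 18).

**Lemma 3.4.** Statement (Q) holds if $\mathfrak u<\mathfrak d<\mathfrak c$.

**Proof.** Take $\mathcal U$ as in Lemma 2.2.

*Step 1: Intervals.* For each $\xi<\mathfrak d$, we choose pairwise disjoint intervals
$$J_\xi(v)=[m_\xi(v),d_\xi(m_\xi(v))],\qquad v\in\Omega.$$
Writing $J_\xi(Z)=\bigcup_{v\in Z}J_\xi(v)$, we require that
$$\{k:J_\eta(\Omega_k)\cap J_\xi(\Omega)=\emptyset\}\in\mathcal U\quad\text{for }\eta<\xi.\tag{7}$$
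At step $\xi$, take pairwise disjoint finite sets $I_l$, $l\in\mathbb N$, where $I_l$ is a union of $|\Omega_l|$ disjoint intervals of the form $[m,d_\xi(m)]$. Apply Lemma 2.2(ii) to the sequences $D_k^\eta=\{l:I_l\cap J_\eta(\Omega_k)\ne\emptyset\}$, $\eta<\xi$, obtaining $L=\{l_1<l_2<\cdots\}$. Placing the intervals $J_\xi(v)$, $v\in\Omega_k$, inside $I_{l_k}$ gives (7).

For every countable set $S$ of ordinals below $\mathfrak d$, there are $U_\eta\in\mathcal U$ such that
$$\text{the sets }J_\eta(\Omega[U_\eta]),\ \eta\in S,\text{ are pairwise disjoint.}\tag{8}$$
Indeed, by (7) and Lemma 2.2(iii), we can make their pairwise intersections finite. We then enumerate $S$ and delete finitely many integers from each $U_\eta$ in turn.

*Step 2: States.* A *state* is a pair $(\mathcal H,T)$, where $\mathcal H$ is a filter on $\Omega$ containing all $\Omega[U]$, $U\in\mathcal U$, and $T\subset\{0,1\}^{\mathbb N}$, such that every member of $\mathcal H$ meets every cell with rows outside $T$. Such a filter is free. By (M1), the filter generated by the sets $\Omega[U]$, together with $T=\emptyset$, is a state. We call it the initial state.

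If $C$ is a cell with rows outside $T$, adjoining $C$ to $\mathcal H$ and its rows to $T$ gives a state. The componentwise union of an increasing chain of states is also a state.

We say that a state *can avoid* $Z\subset\Omega$ if it extends, with only finitely many new elements of $T$, to a state whose filter contains $\Omega\setminus Z$. If $Z\cap Z'$ is finite, then every state can avoid $Z$ or $Z'$. To see this, suppose that adjoining $\Omega\setminus Z$ to $\mathcal H$ does not give a state. Then $H\cap C\subset Z$ for some $H\in\mathcal H$ and some cell $C$ with rows outside $T$. After adjoining $C$, the filter contains $Z$, and hence $\Omega\setminus Z'$.

*Step 3: Treatment of one countable set.* Given $(r_\sigma)$, choose $\xi(\sigma)$ such that $d_{\xi(\sigma)}$ dominates $r_\sigma$. Suppose that a state $(\mathcal H_\sigma,T_\sigma)$ is assigned to each $\sigma\in\Gamma$. The *type* of $\sigma$ is the pair formed by $\xi(\sigma)$ and this state. Call a countable set $B$ *settled* if there are $Z_\sigma\in\mathcal H_\sigma$, $\sigma\in B$, such that
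$$\Big\{v:m_{\xi(\rho)}(v)\notin\bigcup_{\sigma\in B\setminus\{\rho\}}J_{\xi(\sigma)}(Z_\sigma)\Big\}\in\mathcal H_\rho\quad\text{for all }\rho\in\Gamma.\tag{9}$$
A settled set remains settled when the states are extended.

Assume that there are fewer than $\mathfrak c$ types and that every $T_\sigma$ has size less than $\mathfrak c$. Let $B=\{\sigma_1,\sigma_2,\dots\}$, and assume also that
$$\text{there are }V_j\in\mathcal H_{\sigma_j}\text{ for which the sets }J_{\xi(\sigma_j)}(V_j)\text{ are pairwise disjoint.}\tag{10}$$
We extend the states so as to settle $B$. Choose $s_j\notin T_{\sigma_j}$ and, for $\theta\in\{0,1\}^{\mathbb N}$, put
$$Z_j^\theta=V_j\cap M(s_j,\theta)\cap\bigcup_{k\ge j}\Omega_k,\qquad W^\theta=\bigcup_jJ_{\xi(\sigma_j)}(Z_j^\theta).$$
If $\theta|k_0\ne\theta'|k_0$, then $Z_j^\theta\cap Z_j^{\theta'}\subset\bigcup_{j\le k<k_0}\Omega_k$ by (M2). All the intervals involved are pairwise disjoint, so $W^\theta\cap W^{\theta'}$ is finite.

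Each map $m_\xi$ is injective. By Step 2, the state of any $\rho$ can therefore avoid $m_{\xi(\rho)}^{-1}(W^\theta)$ for all $\theta$ with at most one exception. The exception depends only on the type of $\rho$. Hence some $\theta$ is exceptional for no $\rho$. Fix it.

For $\rho\notin B$, extend the state so as to avoid $m_{\xi(\rho)}^{-1}(W^\theta)$, using the same extension for indices of the same type. To the state of $\sigma_j$, adjoin the cell $M(s_j,\theta)$ and its row. Then (9) holds with $Z_{\sigma_j}=Z_j^\theta$. For $\rho\notin B$, this is the choice just made; for $\rho\in B$, it follows from (10).

*Step 4: Recursion.* Give every index the initial state. At step $\beta\in\Gamma$, apply Step 3 first to $\{\beta\}$ and then to $B_\beta$. At limit ordinals, take unions before proceeding.

Throughout step $\beta$, we have $|T_\sigma|\le|\beta|+\aleph_0$ for all $\sigma$, and indices $\sigma>\beta$ with equal $\xi(\sigma)$ have equal states. So there are at most $|\beta|+\mathfrak d<\mathfrak c$ types. It remains to check (10), which is trivial for $\{\beta\}$.

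Write $B_\beta=\{\sigma_1,\sigma_2,\dots\}$. Each $\{\sigma_i\}$ is already settled, say by $Y_i\in\mathcal H_{\sigma_i}$. By (9), $\Omega\setminus Y_i\in\mathcal H_{\sigma_j}$ whenever $j\ne i$ and $\xi(\sigma_j)=\xi(\sigma_i)$. Apply (8) to $S=\{\xi(\sigma):\sigma\in B_\beta\}$. Then (10) holds with
$$V_j=\big(Y_j\cap\Omega[U_{\xi(\sigma_j)}]\big)\setminus\bigcup\{Y_i:i<j,\ \xi(\sigma_i)=\xi(\sigma_j)\}.$$

After the recursion, take unions once more. Every countable set is now settled. Let $\mathcal F_\sigma$ be the image of $\mathcal H_\sigma$ under $m_{\xi(\sigma)}$; it is a free filter on $\mathbb N$. Given $B$ and sets $Z_\sigma$ as in (9), the sets
$$A_\sigma=\{m\in m_{\xi(\sigma)}(Z_\sigma):r_\sigma(m)\le d_{\xi(\sigma)}(m)\}\in\mathcal F_\sigma$$
satisfy (6). □

**Proof of Proposition 3.2.** One of the relations $\mathfrak u<\mathfrak d=\mathfrak c$, $\mathfrak d\le\mathfrak u$, and $\mathfrak u<\mathfrak d<\mathfrak c$ holds. Lemma 3.1 covers the first. Lemma 3.2, with Lemmas 3.3 and 3.4, covers the other two. □

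**Remark 3.1.**

(a) In $E$, a nonempty set $A$ is a.c. iff $A_\infty$ contains no infinite-dimensional subspace. Sufficiency follows from Theorem 3.1. For necessity, note that any subspace of the asymptotic cone of an a.c. set has a precompact neighborhood of the origin.

(b) Any countably many infinite-dimensional closed subspaces of $E$ have infinite-dimensional intersection. Every closed convex subset of $E$ containing no line satisfies (N), and so is locally compact by (3).

## 4. Application

Let $E$ and $F$ be the spaces constructed above, and let $C\subset E$ be a convex cone. A point $x\in X$ is efficient if $X\cap(x-C)=\{x\}$. It is properly efficient in the sense of Lampe, written $x\in\operatorname{PropE}(X,C)$, if $X\cap(x-K)=\{x\}$ for some convex cone $K$ with $C\setminus\{0\}\subset\operatorname{int}K$. In $E$, the following results need no compactness assumption on the data.

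**Proposition 4.1.** Let $X\subset E$ be nonempty, and let $X_\infty\cap(-\operatorname{cl}C)=\{0\}$.

(i) If $X$ and $C$ are closed and $C\cap(-C)=\{0\}$, then $X+C$ is closed, and $X\cap(x-C)$ contains an efficient point of $X$ for every $x\in X$.

(ii) Let $C$ have nonempty interior and be generated by a convex set whose closure omits 0. If $x\in\operatorname{PropE}(X\cap(e-C),C)$ for some $e\in x+\operatorname{int}C$, then $x\in\operatorname{PropE}(X,C)$.

**Proof.**

(i) The sum is closed by Theorem 3.2(ii). The closed set $X\cap(x-C)$ has trivial asymptotic cone, so it is compact. Every chain in it therefore has a lower bound in it. Zorn's lemma gives a minimal element, which is efficient in $X$.

(ii) Proposition 4.3 of Ref. 6 gives this assertion in any locally convex space, under the additional assumption that $X\setminus X_0$ is a.c. for some bounded $X_0$. A cone with nonempty interior in an infinite-dimensional space is not a.c. Since $(-C)_\infty=-\operatorname{cl}C$, Theorem 3.1 shows that $X$ itself is a.c. □

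Two finite-dimensional separation theorems also carry over, one to $E$ and the other to $F$.

**Proposition 4.2.**

(i) Any two disjoint nonempty closed convex sets $X,Y\subset E$ with $X_\infty\cap Y_\infty=\{0\}$ are strongly separated by a continuous linear functional.

(ii) In the infinite-dimensional normed space $F$, every boundary point of every closed convex set lies on a closed supporting hyperplane.

**Proof.**

(i) By Theorem 3.2(ii), $X-Y$ is a closed convex set. It omits the origin, so the Hahn–Banach theorem applies.

(ii) The dual of $F$ is $\ell_1$. Let 0 be a boundary point of a closed convex set $D\subset F$, and put
$$A=\{x\in E:\langle x,f\rangle\le1\text{ for all }f\in D\}.$$
If $A_\infty=\{0\}$, then $A$ is norm bounded by the proof of Theorem 3.2(i). The bipolar theorem would then give $0\in\operatorname{int}D$. Hence there is $0\ne u\in A_\infty$, and $\langle u,f\rangle\le0$ for all $f\in D$. □
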